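# Sharp Limits on the Parameter Jumps Tolerated by Policy Gradient Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Policy gradient adaptive control (PGAC) follows a switched linear system by descending the linear quadratic regulator (LQR) cost. We determine how large a parameter jump it can tolerate while keeping its gain stabilizing. We assume identity weights, no process noise, informative data, a residual test in the estimator, small steps and long dwell times. The threshold is then the real stability radius of the LQR gain, which we compare with that of the most robust static gain. If some gain withstands all real jumps smaller than $\delta$, the LQR gain withstands those smaller than $c\delta^{3/2}$, with a universal $c>0$. If some gain withstands all complex perturbations smaller than $\delta$, the guarantee improves to order $\delta/\min\{n,\log(e/\delta)\}$ for $n$ states. Single-input examples attain both bounds up to constants. In particular, adaptation can shrink the stability margin of the initial gain by an arbitrarily large factor.

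## I. Introduction

Many adaptive controllers aim at the linear quadratic regulator (LQR) gain of the current plant. Gradient descent on the LQR cost converges from every stabilizing gain [2], and policy gradient adaptive control (PGAC) runs this descent online from closed-loop data [3]. Laurent, Zhao, Eising and Dörfler [1] apply PGAC to switched systems with unknown modes and switching times. They choose the LQR objective for the stability margin of its minimizer, and require each jump to be smaller than an inverse polynomial of the cost. This leaves open how far their condition can be relaxed, and how much another objective could gain.

The robustness of the LQR has been studied in several ways. Classical gain and phase margins concern uncertainty at the plant input [4], [5], and do not exclude fragility to changes in the system matrices [6]. Riccati perturbation theory [7], [8] and adaptive stabilization of time-varying plants [9] give sufficient conditions in terms of system-dependent constants. The nominal cost of choosing a robust gain is bounded in [10]. These results do not give the worst-case gap between the LQR margin and the best margin available for the same plant.

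Closest in spirit is the work of Hassibi and Kailath [11], who bound the $\mathcal H_\infty$ norm of least-squares estimators of a signal observed in additive noise. Parameter jumps raise a further difficulty because they are real. Real and complex stability radii can differ by an arbitrary factor, with nonnormal oscillators as the standard example [12], [13].

In this paper, we find the worst-case margin of the LQR gain, up to universal constants, given the margin $\delta$ of the best static gain. It is of order $\delta/\min\{n,\log(e/\delta)\}$ if $\delta$ is a complex margin, and of order $\delta^{3/2}$ if $\delta$ is a real margin. Both guarantees hold for every stabilizable plant with identity weights, with no bound on the system matrices. We are not aware of an earlier sharp comparison of either kind. We also show that, for long dwell times, the LQR margin is exactly the jump threshold of PGAC with a residual test.

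Section II recalls policy gradient and stability radii. Section III states the results, Section IV constructs the extremal plants, and Section V concludes. The Appendix contains the proofs.

## II. Preliminaries

Norms are Euclidean or spectral, $\rho(\cdot)$ is the spectral radius, and $(\cdot)^{\mathsf H}$ is the conjugate transpose. We write $\int_{\mathbb T}$ for the average over the unit circle $\mathbb T$, and $\|\cdot\|_\infty$ for the maximal norm on $\mathbb T$.

### A. Policy gradient for the linear quadratic regulator

Let $\Theta=[B,A]$ be a real stabilizable plant with $n$ states and $m$ inputs. For a real gain $K$, define
$$Z_K=\begin{bmatrix}K\\ I\end{bmatrix},\qquad F_K=\Theta Z_K=A+BK,\qquad \Pi=[0,\ I],$$
so that $\Pi Z_K=I$. With identity weights, a stabilizing gain has cost $C(K)=\mathrm{Tr}(Z_K\Sigma_KZ_K^\top)$, where $\Sigma_K=I+F_K\Sigma_KF_K^\top$. The minimizer $K^\star$ is continuous in $\Theta$. Marking its quantities by a star, the Riccati solution $P$ satisfies
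$$P=Z_\star^\top Z_\star+F_\star^\top PF_\star,\qquad K^\star=-B^\top PF_\star.\tag{1}$$

**Lemma 1** ([2, Theorem 7 and its proof])**.** *Every stabilizing gain satisfies $\|K-K^\star\|^2\le C(K)-C^\star$. Fix a bounded set of plants and a bound $\bar C$. For every sufficiently small $\eta>0$, there is $\lambda_\eta\in(0,1)$ such that, on all these plants, $C(K)\le\bar C$ implies*
$$C(K-\eta\nabla C(K))-C^\star\le\lambda_\eta\,(C(K)-C^\star).$$

### B. Stability radii

**Definition 1 (Stability radius).** For $\mathbb F\in\{\mathbb R,\mathbb C\}$, let
$$r_{\mathbb F}(\Theta,K)=\min\{\|\Delta\|:\ \Delta\in\mathbb F^{n\times(m+n)},\ \rho((\Theta+\Delta)Z_K)\ge1\}.$$

We omit $\Theta$ when it is fixed. The choices $\Delta=\pm\Pi$ show that $r_{\mathbb C}\le r_{\mathbb R}\le1$. For stabilizing $K$, it holds that [12]
$$r_{\mathbb C}(K)=1/\|\Phi_K\|_\infty,\qquad \Phi_K(z):=Z_K(zI-F_K)^{-1}.$$
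The complex radius is also the supremal radius of a ball of real plants that one quadratic Lyapunov function certifies [14].

Both radii are continuous in $(\Theta,K)$. Indeed, the perturbation $\Delta=[\Delta_B,\Delta_A]$ at $(\Theta,K)$ gives the same closed loop as $\Delta+\Theta-\Theta'+(B+\Delta_B)(K-K')\Pi$ at $(\Theta',K')$.

## III. Parameter Jumps Tolerated by Policy Gradient Adaptive Control

### A. Problem formulation and the PGAC method

As in [1], consider
$$x_{t+1}=A_ix_t+B_iu_t,\qquad T_{i-1}\le t<T_i,$$
where $T_{-1}=0$, and the modes $\Theta_i=[B_i,A_i]$ and times $T_i$ are unknown. The jumps are $\Delta_i=\Theta_{i+1}-\Theta_i$, and $K_i^\star$ is the LQR gain of mode $i$. We ask that every gain $K_t$ stabilize the mode active at time $t$. This is part of the sequential strong stability sought in [1].

> **Algorithm 1** PGAC with a residual test
>
> **Initialize:** $L$ transitions of mode $0$, a gain $K_0$ stabilizing $\Theta_0$, and a stepsize $\eta$.
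>
> **For** $t=0,1,\dots$
> 1. Apply $u_t=K_tx_t+e_t$, with probing signal $e_t$, and measure $x_{t+1}$.
> 2. Fit a model to the last $L$ transitions by least squares. Adopt it if the residual is zero, and otherwise keep the previous model.
> 3. Set $K_{t+1}=K_t-\eta\nabla\hat C(K_t)$, where $\hat C$ is the cost of the adopted model.

Only the residual test differs from [1, Algorithm 2]. We add it to avoid [1, Lemma 2], whose proof uses $\|DSD^\dagger\|\le1$ for a data matrix $D$ and a column selector $S$. This inequality fails for $D=\begin{bmatrix}1&1\\0&\varepsilon\end{bmatrix}$ and $S=\mathrm{diag}(1,0)$.

**Assumption 1.** The length $L$ is even, every mode lasts at least $L$ steps, and any $L/2$ consecutive vectors $[u_t^\top,x_t^\top]^\top$ span $\mathbb R^{m+n}$.

By the fundamental lemma [15], the rank condition holds almost surely if the modes are controllable, $L\ge4(m+1)(n+1)$, and every input contains independent probing noise with a density.

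### B. The jump threshold and its worst-case size

We first identify the quantity that limits the jumps.

**Theorem 1 (Jump threshold).** *Let Assumption 1 hold.*

*(i) Fix $\theta\in(0,1)$ and a compact set $\mathcal M\ni\Theta_0$ of stabilizable plants. For every sufficiently small $\eta>0$, there are $\tau$, $c$ and $\lambda<1$ with the following property. If all modes lie in $\mathcal M$, last at least $\tau$ steps, and satisfy*
$$\|\Delta_i\|\le\theta\, r_{\mathbb R}(\Theta_i,K_i^\star),$$
*then Algorithm 1 is well defined, every $K_t$ stabilizes the active mode, and*
$$\|x_t\|\le c\lambda^t\|x_0\|+c\max_{0\le j<t}\|e_j\|.$$

*(ii) Let $\delta>r_{\mathbb R}(\Theta_0,K_0^\star)$, and let $\eta>0$ be sufficiently small. For every sufficiently large $T_0$, there is a controllable $\Theta_1$ with $\|\Delta_0\|<\delta$ that $K_{T_0}$ does not stabilize. This also holds without the residual test.*

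Thus the jump bound in [1, Theorem 1 and Corollary 1] cannot exceed $r_{\mathbb R}(K^\star)$, and Algorithm 1 reaches any fixed fraction of it. Our two main results compare this threshold with the margin of an arbitrary gain.

**Theorem 2 (Comparison with a complex margin).**

*(i) If some gain satisfies $r_{\mathbb C}(K)\ge\delta>0$, then*
$$r_{\mathbb R}(K^\star)\ge r_{\mathbb C}(K^\star)\ge\frac{\delta}{\min\{2n+1,\ 2+\log(1/\delta)\}}.$$

*(ii) Let $N\ge1$ be an integer, $n\ge4N+2$, and $0<\delta\le10^{-20N}/2$. There are a controllable single-input plant with $n$ states and a gain $K^\circ$ such that*
$$r_{\mathbb C}(K^\circ)>\delta,\qquad r_{\mathbb R}(K^\star)<14\,\delta/N.$$

Part (i) says that the $\mathcal H_2$-optimal gain is $\mathcal H_\infty$-optimal for $\Phi_K$ up to a logarithm. Taking the largest admissible $N$ in (ii) shows that both terms of the minimum have the right order. The loss can be much larger when the competing gain only has to withstand real jumps.

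**Theorem 3 (Comparison with a real margin).**

*(i) There is a universal $c>0$ such that, if some gain satisfies $r_{\mathbb R}(K)\ge\delta>0$, then*
$$r_{\mathbb R}(K^\star)\ge r_{\mathbb C}(K^\star)\ge c\,\delta^{3/2}.$$

*(ii) For every sufficiently small $\delta>0$, there are a controllable plant with $n=3$, $m=1$, $\|\Theta\|\le3$, and a gain $K^\circ$ such that*
$$r_{\mathbb R}(K^\circ)>\delta,\qquad r_{\mathbb R}(K^\star)<830\,\delta^{3/2}.$$

The constant $c$ depends neither on the dimensions nor on $\|\Theta\|$, and the logarithm of Theorem 2 does not appear. Starting PGAC from $K^\circ$ gives the following consequence.

**Corollary 1 (Loss of margin through adaptation).** *For every sufficiently small $\delta>0$, there are controllable modes with $\|\Theta_1-\Theta_0\|<830\,\delta^{3/2}$ and a gain $K_0$ with two properties. First, $K_0$ stabilizes every real plant within distance $\delta$ of $\Theta_0$. Second, under Assumption 1, for all sufficiently small $\eta>0$ and then all sufficiently large $T_0$, the gain $K_{T_0}$ does not stabilize $\Theta_1$. This holds with or without the residual test.*

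We close the section with comments on the scope of these results.

**Cost-based bounds.** The usual Lyapunov estimate gives $r_{\mathbb C}(K^\star)\ge1/(2\|P\|)$. Since $\|P\|\le\|\Phi_K\|_\infty^2$, it yields only $\delta^2/2$ in Theorem 2. On the plant of Section IV-A, where $\|P\|$ has order $\delta^{-2}$, it certifies jumps of order $\delta^2$. The condition in [1] allows at most order $\delta^5$ there, while the true threshold has order $\delta^{3/2}$.

**Other objectives.** Any method that holds a static gain $K$ at a switch, and needs it to stabilize the next mode, is limited by $r_{\mathbb R}(K)$. Theorem 3 bounds what such a method can gain over PGAC. Theorem 2 shows that designs certified by a common quadratic Lyapunov function gain at most a logarithm. Taking more gradient steps per sample does not raise the threshold, because the limit is still $K^\star$.

**General weights.** A change of coordinates extends Theorems 2(i) and 3(i) to weights $Q,R\succ0$, with jumps measured by $\|Q^{1/2}[\Delta_BR^{-1/2},\Delta_AQ^{-1/2}]\|$.

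**Limitations.** We do not optimize the dwell time or treat process noise. The negative results do not cover methods that accept a temporarily unstable loop and then compute a new stabilizing gain.

## IV. Examples

The two plants below are stabilizable. The inequalities we prove for them are strict, so they survive the arbitrarily small perturbation that makes the plants controllable.

### A. A plant with polynomial loss

For small $h>0$, let
$$A=\begin{bmatrix}1&1&0\\-h^2&1-2h^2&0\\h&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\h\end{bmatrix},\qquad K^\circ=[-1,\ 0,\ -1].\tag{2}$$
The first two states form a nonnormal oscillator that drives the third. The gain $K^\circ$ cancels this drive and has real radius above $h^2/35$. The LQR gain saves input energy by letting the third state oscillate a quarter period out of phase. A jump of size $4h^3$ that feeds this state back then acts as negative damping and destabilizes the loop.

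### B. A plant with logarithmic loss

Let $\Gamma\ge10^{10N}$. For $1\le j\le4N$, put $\beta_j=100^{-j}$ and $a_j=1-\beta_j$, and let the signs $\epsilon_j$ follow the pattern $+,+,-,-,\dots$. Denoting the next value of a state component by $x_j^+$, define
$$\begin{aligned}
x_0^+&=0,\\
x_j^+&=a_jx_j+\Gamma\beta_jx_0\quad(j\text{ even}),& w&=\Gamma\textstyle\sum_{j\text{ even}}\epsilon_jx_j^+,\\
x_j^+&=a_jx_j+\Gamma^{-1}\beta_j(w+u)\quad(j\text{ odd}),\quad& x_{4N+1}^+&=\Gamma\textstyle\sum_{j\text{ odd}}\epsilon_jx_j^+.
\end{aligned}\tag{3}$$
Here $w$ is a linear function of the current state, and $K^\circ$ is the feedback $u=-w$. The terms of $w$ have alternating signs and cancel at frequency zero. The LQR gain responds differently to the two signs, so $N$ contributions add up instead.

## V. Conclusions

For noise-free data and long dwell times, the jumps that PGAC tolerates are governed by the real stability radius of the LQR gain. With identity weights, we found the worst-case order of this radius in terms of both the best real and the best complex margin of a static gain.

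It would be useful to find an objective that retains the best real margin and is still suited to gradient descent. The dwell time needed near the threshold also remains open.

## Appendix: Proofs

### A. Proof of Theorem 1 (Jump threshold)

(i) A window contains at most one switch, so one of its halves comes from a single mode. By Assumption 1, an exact fit equals that mode. Once $\Theta_{i+1}$ fits a window, it fits all later windows until the next switch. Hence the adopted model changes once from $\Theta_i$ to $\Theta_{i+1}$, between times $T_i$ and $T_i+L$.

The pairs $(\Theta,\Theta')\in\mathcal M^2$ with $\|\Theta'-\Theta\|\le\theta r_{\mathbb R}(\Theta,K^\star_\Theta)$ form a compact set, on which $K^\star_\Theta$ stabilizes $\Theta'$. So there are $\varepsilon>0$ and $\bar C>C_0(K_0)$ such that, for all these pairs, $\|K-K^\star_\Theta\|\le\varepsilon$ implies $C_{\Theta'}(K)\le\bar C$. Take $\eta$ from Lemma 1, and $\tau\ge L$ with $\bar C\lambda_\eta^{\tau-L}\le\varepsilon^2$.

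Suppose that $C_i(K_{T_i})-C_i^\star\le\varepsilon^2$, which holds for $i=0$. While the adopted model is $\Theta_i$, the gain stays within $\varepsilon$ of $K_i^\star$, so $C_{i+1}(K_t)\le\bar C$. Afterwards, Lemma 1 applies to mode $i+1$. Therefore
$$\|K_t-K_{i+1}^\star\|^2\le C_{i+1}(K_t)-C_{i+1}^\star\le\bar C\lambda_\eta^{t-T_i-L},\qquad T_i\le t\le T_{i+1},$$
which closes the induction.

Each optimal closed loop contracts the norm $(x^\top Px)^{1/2}$ by at least $\lambda_1=(1-1/\bar C)^{1/2}$. The gain errors within a mode have a uniformly bounded sum. Transition matrices over $k$ steps within a mode are thus bounded by $c_1\lambda_1^k$, with $c_1\ge1$ independent of $\tau$. Enlarge $\tau$ until $c_1\lambda_1^{\tau/2}\le1$. Then all $k$-step transition matrices are bounded by $c_1^2\lambda_1^{k/2}$, and the state bound follows.

(ii) Before the first switch, both algorithms use the exact model. By Lemma 1 and continuity, $r_{\mathbb R}(\Theta_0,K_{T_0})<\delta$ for large $T_0$. Take a nearest destabilizing plant and multiply it by a number slightly above $1$, so that the instability is strict. A further small perturbation makes it controllable. ∎

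### B. Proof of Theorem 2(i) (Complex margin)

We combine the standard inner factorization of $\mathcal H_2$ control [16] with a divided-difference bound, of the kind used for multipliers of Cauchy transforms [17].

**Lemma 2.** *Let $K$ be stabilizing. Then $\|\Phi_\star\|_\infty\le(2n+1)\|\Phi_K\|_\infty$. Moreover, let $z\in\mathbb T$, and let the scalar function $k$ be analytic on the closed unit disc with $k(z)=1$. For every vector $q$,*
$$\|\Phi_\star(z)q\|\le\|\Phi_K(z)q\|+\int_{\xi\in\mathbb T}\frac{\|\Phi_K(\xi)q-k(\xi)\Phi_K(z)q\|}{|\xi-z|}.\tag{4}$$

*Proof.* Put $G=I+B^\top PB$ and $\mathcal R=(zI-F_\star)^{-1}$, and define
$$U=\Big(\Phi_\star B+\begin{bmatrix}I\\0\end{bmatrix}\Big)G^{-1/2},\qquad V=G^{1/2}(K-K^\star)(zI-F_K)^{-1}.$$
The resolvent identity gives $\Phi_K=\Phi_\star+UV$. On $\mathbb T$, (1) gives $\Phi_\star^{\mathsf H}\Phi_\star=P+PF_\star\mathcal R+\mathcal R^{\mathsf H}F_\star^\top P$, and hence
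$$U^{\mathsf H}U=I,\qquad U^{\mathsf H}\Phi_\star=G^{-1/2}B^\top(I+\mathcal R^{\mathsf H}F_\star^\top)P.$$
Both $U^{\mathsf H}$ and $U^{\mathsf H}\Phi_\star$ contain only nonnegative powers of $z$. So $V$ is the negative-power part of $U^{\mathsf H}\Phi_K$, and its Hankel norm is at most $\|\Phi_K\|_\infty$. The $\mathcal H_\infty$ norm of a stable, strictly proper system is at most twice the sum of its Hankel singular values [18]. Since $V$ has order at most $n$, the first claim follows.

The function $Y(\xi)=U(\xi)^{\mathsf H}(\Phi_K(\xi)-k(\xi)\Phi_K(z))$ also has negative-power part $V$. For $s>1$, this means $V(sz)=\int_{\mathbb T}\xi Y(\xi)/(sz-\xi)$. Use $|sz-\xi|\ge|z-\xi|$ and let $s\downarrow1$ to obtain (4). ∎

Let $\gamma=1/\delta\ge1$, so that $\|\Phi_K\|_\infty\le\gamma$. We have
$$\Phi_K(\xi)-\Phi_K(z)=(z-\xi)\,\Phi_K(\xi)\Pi\Phi_K(z).$$
For $k=1$ and $\|q\|=1$, the integral in (4) is therefore at most
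$$\frac1\pi\int_0^\pi\min\{\gamma^2,\pi\gamma/\vartheta\}\,\mathrm d\vartheta=\gamma(1+\log\gamma).$$
Together with the first claim of Lemma 2, this proves Theorem 2(i). ∎

### C. Proof of Theorem 3(i) (Real margin)

We show that a real margin limits the height, the steepness and the width of the peaks of $\Phi_K$, and then apply (4). The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

Call a complex matrix $\Phi$ *$\mu$-admissible* if $I-\Delta\Phi$ is invertible for every real $\Delta$ with $\|\Delta\|<1/\mu$. Transposition preserves this property. For $|z|\ge1$, the matrix $\Phi_K(z)$ is $1/r_{\mathbb R}(K)$-admissible. The next lemma is an elementary counterpart of the formula in [13].

**Lemma 3.** *Let $\Phi$ be $\mu$-admissible.*

*(a) If $q$ is a real unit vector and $\Phi q=\omega(a+\mathrm ib)$, with $|\omega|=1$ and real $a\perp b$, then $\min\{\|a\|,\|b\|\}\le\mu$.*

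*(b) There are $f\in\mathbb C$ and real unit vectors $p_0,q_0$ with $\|\Phi-fp_0q_0^\top\|\le6\mu$.*

*Proof.* (a) Otherwise, $\Delta=q\,(\mathrm{Re}\,\bar\omega\,a/\|a\|^2+\mathrm{Im}\,\bar\omega\,b/\|b\|^2)^\top$ has norm below $1/\mu$ and satisfies $\Delta\Phi q=q$.

(b) The norm of a complex matrix $X$ is at most $2\max|p^\top Xq|$ over real unit vectors. Let $p_0,q_0$ attain this maximum for $\Phi$, and write $f=p_0^\top\Phi q_0=\omega|f|$. We may assume $|f|>\mu$.

The vectors $p_0,q_0$ are a leading singular pair of $\mathrm{Re}(\bar\omega\Phi)$. Thus $\Phi q_0=\omega(|f|p_0+\mathrm ib)$ with $b\perp p_0$, and $\|b\|\le\mu$ by (a). The same applies to $\Phi^\top p_0$. In real orthonormal bases starting with $p_0$ and $q_0$, both off-diagonal blocks therefore have norm at most $\mu$.

For real unit $p\perp p_0$ and $q\perp q_0$, the matrix $X=[p_0,p]^\top\Phi[q_0,q]$ is $\mu$-admissible. If it is invertible, let $w=X^{-1}(1,\mathrm i)^\top$. Then $\Delta=[\mathrm{Re}\,w,\mathrm{Im}\,w]$ satisfies $\Delta Xw=w$, so $\|w\|\ge1/\mu$. In either case $\sigma_{\min}(X)\le\sqrt2\mu$, which gives $|p^\top\Phi q|\le(1+\sqrt2)\mu$. The remaining block thus has norm at most $5\mu$. ∎

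**Lemma 4.** *Every stabilizing gain satisfies $\rho(F_K)\le1-r_{\mathbb R}(K)/24$.*

*Proof.* Write $r=r_{\mathbb R}(K)$. Let $\lambda=(1-d)z$ be an eigenvalue with $z\in\mathbb T$ and $d<1/2$, and let $v$ be an eigenvector. By Lemma 3(b), $\|\Phi_K(z)-\omega^2\Phi_K(\bar z)\|\le12/r$ for some $|\omega|=1$. Applying this to $v$ and using $\|Z_Kv\|\ge\|v\|$ gives
$$1/d-1/|\bar z-\lambda|\le12/r.$$
If $|\mathrm{Im}\,z|\ge2d$, this yields $d\ge r/24$. Otherwise $|\mathrm{Re}\,\lambda|\ge1-3d$, so one of $\Delta=\pm3d\,\Pi$ destabilizes, and $d\ge r/3$. ∎

Now fix $K$ with $r_{\mathbb R}(K)\ge\delta$, and set
$$\mu=48/\delta,\qquad\kappa=1+1/\mu,\qquad\Psi(z)=Z_K(zI-\kappa F_K)^{-1}.$$
Then $\Phi_K(z)=\kappa\Psi(\kappa z)$. For real $\|\Delta\|\le\delta/2$, Lemma 4 applied to $\Theta+\Delta$ shows that $\kappa(F_K+\Delta Z_K)$ is stable. Hence $\Psi(z)$ is $\mu$-admissible for $|z|\ge1$. We also have
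$$\Psi'=-\Psi\Pi\Psi,\qquad\Psi-\bar\Psi=-2\mathrm i\,(\mathrm{Im}\,z)\,\Psi\Pi\bar\Psi.\tag{5}$$
For $|z|>1$, write $d=|z|-1$ and $y=|\mathrm{Im}\,z|$.

**Lemma 5.** *Let $p,q$ be real unit vectors.*

*(a) If $f=p^\top\Psi(z)q$ satisfies $|f|\ge4\mu$, then $|\mathrm{Im}(1/f)|\ge d/(3\mu(d+y))$. Consequently, $\|\Psi(z)\|\le8\mu(1+y/d)$.*

*(b) There is a positive harmonic function $\mathcal H$ on $\{|z|>1\}\cup\{\infty\}$ with $\mathcal H^2\asymp\|\Psi q\|+\mu$.*

*Proof.* (a) The function $f$ takes no real value of modulus above $\mu$, since $\Delta=qp^\top/f$ would violate admissibility. Thus $H=\sqrt{(2\mu+f)/(2\mu-f)}$ is analytic with positive real part, and $H(\bar z)=\overline{H(z)}$. The Schwarz–Pick lemma at $z$ and $\bar z$ gives $|\sin\arg H|\le2y/|z^2-1|$. Since $|z^2-1|^2=(|z|^2-1)^2+4y^2$, we get $\cos\arg H\ge d/(d+y)$.

For $|f|\ge4\mu$, put $b=2\mu/f$. Then $H^2=-(1+b)/(1-b)$, so
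$$\cos\arg H\le\frac12\Big|\arg\frac{1+b}{1-b}\Big|\le\frac{|\mathrm{Im}\,b|}{1-|b|^2}\le3\mu\,|\mathrm{Im}(1/f)|.$$

(b) Write $\psi=\Psi q=\omega(a+\mathrm ib)$ with $|\omega|=1$, real $a\perp b$ and $\|a\|\ge\|b\|$. Then $\psi^\top\psi=\omega^2(\|a\|^2-\|b\|^2)$, and $\|b\|\le\mu$ by Lemma 3(a). The analytic function $\chi=2\mu^2-\psi^\top\psi$ therefore satisfies $|\chi|+\mu^2\asymp\|\psi\|^2+\mu^2$. It omits $(-\infty,0]$, since otherwise $\omega=\pm1$ and $a^\top\psi/\|a\|$ would be real with modulus above $\mu$. Take $\mathcal H=\mathrm{Re}\,\chi^{1/4}+\sqrt\mu$. ∎

Harnack's inequality and Cauchy's estimate now give
$$\|\Psi(z')\|+\mu\asymp\|\Psi(z)\|+\mu\ \ \text{ for }|z'-z|\le\tfrac d2,\qquad\|\Psi'(z)\|\lesssim\frac{\|\Psi(z)\|+\mu}{d}.\tag{6}$$

**Lemma 6.** *Let $\sigma(z)=y/\sqrt\mu+1/\mu$. For $1/\mu\le d\le1$,*
$$\|\Psi(z)\|\lesssim\mu^{3/2},\qquad\|\Psi'(z)\|\lesssim\mu^{3/2}\big(\sigma^{-1}+(\sigma d)^{-1/2}\big).$$

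*Proof.* Let $\Omega_c$ be the set of $z$ with $|z|>1$, $\mathrm{Im}\,z>0$ and $\|\Psi(z)\|>c\mu$.

*Step 1: reduction to a scalar function.* Consider $z\in\Omega_{c_0}$, for a large universal $c_0\ge16$. By Lemma 3(b), the matrix $\begin{bmatrix}0&\Psi\\\Psi^\top&0\end{bmatrix}$ is within $6\mu$ of a normal matrix whose only nonzero eigenvalues are the simple eigenvalues $\pm f$. Its spectrum is symmetric about zero. So it has two simple dominant eigenvalues $\pm1/g$, locally analytic in $z$, with $1/g=f+O(\mu)$ and eigenvector $(p,q)=(p_0,q_0)+O(\mu|g|)$.

The eigenvalue equations imply $p^\top p=q^\top q$, so we can normalize to
$$g\Psi q=p,\quad g\Psi^\top p=q,\quad p^\top p=q^\top q=1,\quad\|p\|,\|q\|\le2,\quad\tfrac12\le|g|\,\|\Psi\|\le2.$$
The remainder
$$E=\Psi-pq^\top/g=(I-pp^\top)\Psi=\Psi(I-qq^\top)$$
has norm $O(\mu)$. The eigenvalue derivative $(1/g)'=p^\top\Psi'q$ and (5) give $g'=q^\top\Pi p$.

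Write $p=p_1+\mathrm ip_2$, $q=q_1+\mathrm iq_2$ and $\nu=|\mathrm{Im}\,g|$. The normalization gives $p_1\perp p_2$, $q_1\perp q_2$ and $\|p_1\|,\|q_1\|\ge1$. We claim that
$$\|p_2\|,\|q_2\|\le4\mu\nu.\tag{7}$$
By transposition, we may assume $\|p_2\|\ge\|q_2\|$ and $p_2\ne0$. The real matrix
$$\Delta=\mathrm{Re}(gq)\,p_1^\top/\|p_1\|^2+\mathrm{Im}(gq)\,p_2^\top/\|p_2\|^2$$
satisfies $\Delta\Psi q=q$. Hence $1/\mu\le\|\Delta\|\le3|g|+2\nu/\|p_2\|$. Since $3|g|\le1/(2\mu)$ for large $c_0$, (7) follows.

*Step 2: three estimates on $\Omega_{c_0}$.* From $Eq=0$, $p^\top E=0$ and (7),
$$p_1^\top\Psi q_1=\frac{\|p_1\|^2\|q_1\|^2}{g}-p_2^\top Eq_2=\frac{\|p_1\|^2\|q_1\|^2}{g}+O(\mu^3\nu^2).$$
The reciprocal has imaginary part $O(\nu+|g|^2\mu^3\nu^2)=O(\nu)$. Lemma 5(a), applied to the normalized $p_1,q_1$, yields
$$\nu\gtrsim\frac{d}{\mu(d+y)}.\tag{8}$$
In particular $\nu>0$. Choosing the sign of $(g,q)$ so that $\mathrm{Im}\,g=\nu$ makes $g$ single valued.

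Multiply the second identity in (5) by $gp^\top$ on the left and by $\bar g\bar q$ on the right. This gives $\bar g\|q\|^2-g\|p\|^2=-2\mathrm iy\,q^\top\Pi\bar p$. Taking imaginary parts and using (7), we obtain
$$\mathrm{Re}\,g'=\frac{\nu(\|p\|^2+\|q\|^2)}{2y}-2q_2^\top\Pi p_2=O(\nu/\ell),\qquad\frac1\ell:=\frac1y+\mu^2\nu.\tag{9}$$

The same identity gives $\|\Psi\Pi\bar p\|\lesssim1/y$. Hence $E\Pi p=(I-pp^\top)\Psi\Pi\bar p+2\mathrm iE\Pi p_2=O(1/\ell)$, and symmetrically $q^\top\Pi E=O(1/\ell)$. Substituting $\Psi=pq^\top/g+E$ in $\Psi'=-\Psi\Pi\Psi$ gives
$$\|\Psi'\|\lesssim\frac{|g'|}{\nu^2}+\frac1{\nu y}+\mu^2.\tag{10}$$

*Step 3: a vertical path.* On $\Omega_{c_0}$ we have $y>d$, by Lemma 5(a). By (6), there is a universal $c_1>c_0$ such that the disc of radius $d/2$ about any point of $\Omega_{c_1}$ lies in $\Omega_{c_0}$. On this disc $\nu$ is positive and harmonic, so it is comparable to its central value on the disc of half the radius. Gradient estimates for the harmonic functions $\nu$ and $\mathrm{Re}\,g'$, together with (9), give
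$$|g'|\lesssim\nu/d,\qquad|g''|\lesssim\nu/(\ell d)\qquad\text{on }\Omega_{c_1}.\tag{11}$$

Now fix $z$ as in the lemma. If $y\le\mu^{-1/2}$ or $\|\Psi(z)\|\le8c_1\mu$, the claims follow from Lemma 5(a) and (6). By conjugation, we may therefore assume $z\in\Omega_{8c_1}$ and $y>\mu^{-1/2}$. From here on, $d,y,\nu,\ell$ denote the values at $z$.

Consider $z_s=z+\mathrm is$ for $0\le s\le\varepsilon\ell$, with a small universal $\varepsilon$. Since $\ell\le y\le2$, we have $|z_s|-1\ge d+ys/3$. As long as the path stays in $\Omega_{c_1}$, the identity $\partial_s\nu(z_s)=\mathrm{Re}\,g'(z_s)$ and (9) give $\nu(z_s)\le2\nu$. By (11) and $d\ge1/\mu$, the function $g$ then changes by $O(\varepsilon\ell\mu\nu)=O(\varepsilon/\mu)$. Initially $|g|\le1/(4c_1\mu)$, whereas leaving $\Omega_{c_1}$ requires $|g|\ge1/(2c_1\mu)$. For small $\varepsilon$, the whole path thus lies in $\Omega_{c_1}$.

At its endpoint, (8) gives $\nu\gtrsim\ell/\mu$. Therefore
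$$1\lesssim\mu\nu/\ell\le\mu^{3/2}\nu+(\mu^{3/2}\nu)^2.$$
So $\nu\gtrsim\mu^{-3/2}$, which proves the first claim and gives $1/\ell\lesssim\mu^2\nu$. Integrating $g''$ back from the endpoint yields
$$|g'(z)|\lesssim\frac{\nu}{y\ell}+\frac\nu\ell\int_0^\ell\frac{\mathrm ds}{d+ys}\le\frac{\nu}{y\ell}+\frac{\nu}{\sqrt{\ell yd}}.$$
By (10), $\|\Psi'(z)\|\lesssim\mu^2/y+\mu^{7/4}/\sqrt{yd}$. Since $\sigma\asymp y/\sqrt\mu$, this is the second claim. ∎

*Completion of the proof.* Fix $z\in\mathbb T$ and a real unit vector $q$, and let $\sigma=\sigma(\kappa z)\in[1/\mu,1/5]$. Lemma 6 gives $\|\Phi_K\|_\infty\lesssim\mu^{3/2}$. We apply (4) with
$$k(\xi)=\frac{\sigma z}{(1+\sigma)z-\xi}.$$
For $\xi\in\mathbb T$ and $s=|\xi-z|$, we have $|1-k(\xi)|\le s/\sigma$ and $|k(\xi)|\le\sigma/s$.

Suppose first that $s\le\sigma$. Join $\kappa z$ to $\kappa\xi$ by moving out to radius $(1+s)\kappa$, along that circle, and back. The path stays within $3s$ of $\kappa z$, and $\sigma(\cdot)$ is $\mu^{-1/2}$-Lipschitz with $\mu\ge48$. Thus $\sigma(\cdot)\asymp\sigma$ on the path. Integrating the derivative bound of Lemma 6 gives
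$$\|\Phi_K(\xi)-k(\xi)\Phi_K(z)\|\lesssim\mu^{3/2}\sqrt{s/\sigma}.$$
This arc contributes $O(\mu^{3/2})$ to (4).

On $s>\sigma$, the term containing $k$ contributes $O(\mu^{3/2})$, since $|k|/s\le\sigma/s^2$. For the other term, Lemmas 5(b) and 6 give $\|\Phi_K(\xi)q\|\lesssim\mu^{3/4}\mathcal H(\kappa\xi)$. For $\sigma\le a\le4$, the Poisson formula and Lemma 5(a) then yield
$$\frac1a\int_{|\xi-z|\le a}\|\Phi_K(\xi)q\|\lesssim\mu^{3/4}\mathcal H((1+a)\kappa z)\lesssim\mu^{5/4}+\mu^{3/2}\sqrt{\sigma/a}.$$
Summing over the $O(\log\mu)$ values $a=2^j\sigma$ gives $O(\mu^{5/4}\log\mu+\mu^{3/2})=O(\mu^{3/2})$.

Hence $\|\Phi_\star(z)q\|\lesssim\mu^{3/2}$ for all $z\in\mathbb T$ and real unit $q$. Splitting complex vectors into real and imaginary parts gives $\|\Phi_\star\|_\infty\lesssim\delta^{-3/2}$. ∎

### D. Proof of Theorem 2(ii) (Logarithmic loss)

Use (3) with $\Gamma=(2\delta)^{-1/2}$. If $n>4N+2$, append decoupled states with $x^+=0$, which do not affect the bounds below. For $|\zeta|\le1$, define
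$$k_j(\zeta)=\frac{\beta_j}{1-a_j\zeta},\qquad\psi=\sum_{j\text{ odd}}\epsilon_jk_j,\qquad\phi=\sum_{j\text{ even}}\epsilon_jk_j.$$
The points $k_j(\zeta)$ lie in order on the curve $s\mapsto1/(1+s(1-\zeta))$, $s\ge0$, at $s=1/\beta_j-1$. Since $\mathrm{Re}(1-\zeta)\ge0$, this curve has length at most $\int_0^\infty(1+s^2)^{-1}\mathrm ds=\pi/2$. Therefore $|\phi|\le\pi/2$. Also $k_j(1)=1$ and $\psi(1)=\phi(1)=0$.

*The robust gain.* The gain $K^\circ$ is stabilizing. The entry of $\Phi_{K^\circ}$ from $x_0$ to $u$ has modulus at most $\pi\Gamma^2/2$, and all other entries are at most $10^{8N}\Gamma$. Hence
$$\|\Phi_{K^\circ}\|_\infty\le\tfrac\pi2\Gamma^2+(4N+3)10^{8N}\Gamma<2\Gamma^2=1/\delta.$$

*The LQR gain.* Start from $x_0=1$ with all other components zero, and identify signals with their generating functions in $\zeta$. Then $w=\Gamma^2\phi$. Since $A$ is stable, $v=w+u$ ranges over all real square-summable sequences. Up to a constant, the cost is
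$$\int_{\mathbb T}W|v|^2-2\langle v,w\rangle,\qquad W=1+|\psi|^2+\Gamma^{-2}\sum_{j\text{ odd}}|k_j|^2.$$
By spectral factorization, $W=|M|^{-2}$ on $\mathbb T$, where $M$ is real rational, has no zeros or poles in the closed disc, and is positive on $[-1,1]$.

Substitute $v=M\tilde v$. Since $\langle f,k_j\rangle=\beta_jf(a_j)$ for analytic $f$, we have $\langle M\tilde v,k_j\rangle=M(a_j)\langle\tilde v,k_j\rangle$. The minimizer is thus $\tilde v=\Gamma^2\sum_{i\text{ even}}\epsilon_iM(a_i)k_i$, and the optimal input satisfies
$$u(1)=\Gamma^2M(1)\sum_{i\text{ even}}\epsilon_iM(a_i).\tag{12}$$

Let $\|\cdot\|_i$ be the $L^2$ norm for the Poisson measure at $a_i$. From $\mathrm{Re}(1/k_j)\ge1$ we get $|k_j|^2\le\mathrm{Re}\,k_j$ and $|1-k_j|^2\le1-\mathrm{Re}\,k_j$. Consequently,
$$\|k_j\|_i^2\le k_j(a_i)\le100^{i-j}\ \ (j>i),\qquad\|1-k_j\|_i^2\le1-k_j(a_i)\le100^{j-i}\ \ (j<i).$$
For even $i$, summing over odd $j$ gives
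$$\Big\|\psi-\frac{1+\epsilon_i}2\Big\|_i\le2\sum_{l\text{ odd}}10^{-l}<\frac14.$$

If $\epsilon_i=1$, then $\psi(a_i)\ge3/4$. The maximum principle gives $|M|^2(1+|\psi|^2)\le1$ in the disc, so $M(a_i)\le0.8$. If $\epsilon_i=-1$, then
$$M(a_i)^{-2}\le\|1/M\|_i^2\le1+\tfrac1{16}+2N\Gamma^{-2},$$
so $M(a_i)\ge0.96$. Also $M(1)\ge0.96$, because $\psi(1)=0$.

By (12), $|u(1)|>N\Gamma^2/7$. This number is an entry of the real matrix $\Phi_\star(1)$. A real rank-one $\Delta$ of norm $1/|u(1)|$ therefore places a closed-loop eigenvalue at $1$. Hence $r_{\mathbb R}(K^\star)<7/(N\Gamma^2)=14\delta/N$. ∎

### E. Proof of Theorem 3(ii) and Corollary 1 (Polynomial loss)

Use (2) with $h^2=35\delta$ and $h\le1/4$. Let $S$ be the upper left $2\times2$ block of $A$.

*The robust gain.* We have $F_{K^\circ}=\mathrm{diag}(S,1-h)$ and $\|Z_{K^\circ}\|=\sqrt3$. A real jump of norm at most $\delta$ adds a real matrix $E$ with $\|E\|\le\varepsilon:=h^2/20$. Partition $E$ conformably. The block $S'=S+E_{11}$ satisfies
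$$|\det S'-(1-h^2)|\le3\varepsilon,\qquad|\tfrac12\mathrm{Tr}\,S'-(1-h^2)|\le\varepsilon.$$
Its eigenvalues are thus a conjugate pair with $|\mathrm{Im}\,\lambda|\ge h/\sqrt2$ and $|\lambda|\le1-0.4h^2$.

For $z\in\mathbb T$, it follows that $|\det(zI-S')|\ge h^3/4$. As $\|zI-S'\|\le3$, we get $\sigma_{\min}(zI-S')\ge h^3/12$. Eliminating the third state changes $zI-S'$ by at most $\varepsilon^2/(h-\varepsilon)\le h^3/200$. So no such $E$ places an eigenvalue on $\mathbb T$. By continuity, $r_{\mathbb R}(K^\circ)>\delta$.

*The LQR gain.* Let $(\alpha,\beta,a)$ be the third row of $F_\star$. Every trajectory satisfies $u_t=(x_{3,t+1}-x_{3,t})/h-x_{1,t}$. Stationarity of the cost in $x_{3,t}$, for $t\ge1$, gives
$$x_{3,t+1}-(2+h^2)x_{3,t}+x_{3,t-1}=h\,x_{2,t-1}.$$
This holds for every initial state, so
$$a+a^{-1}=2+h^2,\qquad(\alpha,\beta)(S-a^{-1}I)=(0,h).$$
Since $|a|<1$, we find $a=1-h+O(h^2)$, $\alpha=h/2+O(h^2)$ and $\beta=-1/2+O(h)$.

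Subtract $4h^3$ from entry $(2,3)$ of $A$. The closed-loop characteristic polynomial becomes
$$[(z-1)^2+2h^2(z-1)+h^2](z-a)+4h^3(\alpha+\beta(z-1)).$$
Setting $z=1+hs$ and dividing by $h^3$ gives, for bounded $s$,
$$(s^2+2hs+1)(s+1+O(h))+2h(1-s)+O(h^2).$$
At $s=\mathrm i$, the value is $O(h^2)$ and the derivative is $2\mathrm i(1+\mathrm i)+O(h)$. Hence there is a root $s=\mathrm i+O(h^2)$. For small $h$, it satisfies $|z|^2=1+h^2+O(h^3)>1$. Thus $r_{\mathbb R}(K^\star)<4h^3<830\,\delta^{3/2}$.

For Corollary 1, perturb the plant slightly so that it is controllable both before and after this jump, and take $K_0=K^\circ$. The new mode is unstable under all gains near $K_0^\star$. By Lemma 1, $K_{T_0}$ is such a gain for all large $T_0$. ∎
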